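# COMPETITIVE PREFETCHING AGAINST THE BEST DATA LAYOUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prefetching resists competitive analysis because an opponent that knows the future always fetches the right pages. We show that it suffices to restrict how the opponent stores its data. Our opponent sees the whole request sequence, arranges the $\alpha$ pages in static blocks of $m$ pages with at most $s$ copies of each page, and optimally manages a cache of $k/m$ blocks. The online prefetcher does not know the blocks. It may bring in any $m$ pages with one I/O, and both sides pay for every I/O.

For every fixed $\varepsilon>0$ and every even $t$, we give a deterministic polynomial-time prefetcher with a cache of $(1+\varepsilon)k$ pages whose cost is $O(ts^{2/t})(\mathit{Opt}+\alpha k^{t-1})$ on every sequence. It is therefore constant-competitive against the best clustering of the pages, and $O(\log s)$-competitive against replicated layouts when $t$ is about $\log s$. For $m\ge\log s$ and caches of size $O(k)$, the ratio $\log s$ is optimal up to a constant factor. Under a planted satisfiability conjecture, the tradeoff between the ratio and the additive term is optimal for polynomial-time prefetchers, up to a constant in the exponent. For $s=1$ and a cache of size $O(k)$ we give two randomized variants. One takes $O(m\log m)$ expected amortized time per fault. The other transfers only physical blocks and is $O(\log m)$-competitive on read-only data, using $O(m\log m)$ times as much storage.

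**Key words.** prefetching, caching, competitive analysis, data layout, clustering, external memory, online learning

**AMS subject classifications.** 68W27, 68Q25, 68Q32, 68P20

## 1. Introduction

A trip to slow memory often costs about the same whether it returns one page or many. Systems exploit this in two ways. *Clustering* stores related pages in a common block, so that one read retrieves them together. *Prefetching* leaves the pages where they are and guesses at run time which ones to retrieve early.

Clustering requires advance knowledge of the workload, and it is difficult even when that knowledge is complete. Petrank and Rawitz [19] and Lavaee [14] proved strong inapproximability results for placing data so as to minimize the misses on a known request sequence. Efficient algorithms are known under structural assumptions such as bounded treewidth [6].

We ask whether a prefetcher with no advance knowledge can do about as well as the best clustering chosen in hindsight. With a slightly larger cache it can, on every sequence, up to a constant factor and an additive learning cost.

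**1.1. Analysis technique.** In competitive analysis [21], an online algorithm must stay within a fixed factor of an offline optimum, apart from an additive term independent of the sequence. A prefetcher cannot usefully be held to this standard against an unrestricted opponent. Earlier analyses therefore give the algorithm the future [5], assume a stochastic source [22], or deny the future to the opponent.

Krishnan and Vitter [13] took the last course. Building on [8], they matched the limiting fault rate of every finite state prefetcher on every sequence, in constant expected time per prefetched page. Joshi and Sinha [12] give regret bounds in the same setting. These results concern *pure* prefetching, in which the whole cache is reloaded for free before each request, and their bounds on the excess number of faults grow with the length of the sequence. Krishnan and Vitter asked for a stronger model of prefetching, nearer to the competitive one.

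We let the opponent see the future but make it work in the block transfer model [1], with a layout of its own choice. As in [17], the layout may contain several copies of a page. The number of copies takes over the role of the number of states in [13]. The two models are incomparable, since ours charges both sides for prefetching.

Beckmann, Gibbons, and McGuffey [2] and Coester, Levin, Naor, and Talmon [7] study competitive caching with a *given* partition into blocks. Their opponent may keep any part of a block, which forces a ratio linear in the block size even when the online cache is larger by a constant factor. Our opponent devotes a full frame to each block, but its blocks are hidden from us. Heuristics that learn which pages are requested together are common in practice [11, 24]. We know of no competitive guarantee for them.

With unlimited computation, one could simulate an algorithm for every layout and combine the results by the method of Blum and Burch [4]. There are exponentially many layouts, so the difficulty, as in [13], is to compete efficiently.

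**1.2. This paper.** Our main result is a polynomial-time prefetcher $P$ that is competitive against all layouts with a given number of copies, using a cache larger by a factor $1+\varepsilon$. To our knowledge, no efficient algorithm was known to achieve a constant ratio on arbitrary sequences even with one copy per page. The hardness results above do not apply to $P$, which has a larger cache and never constructs a layout. Instead, $P$ makes its own faults statistically unrelated to every layout at once. We then show that no layout can serve such faults cheaply.

The learning rule is a perceptron [18], used in the manner of approachability [3] and defensive forecasting [23], with features related to subsequence kernels [15]. The new ingredients are the model, the comparison of each fault with the pages fetched just before it, and the argument that turns this comparison into a competitive ratio.

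Section 2 states the results. Section 3 describes $P$, and section 4 analyzes it. Section 5 proves the lower bounds. Section 6 treats fast prediction and physical blocks.

## 2. Analysis model and main results

There are $\alpha$ pages, and $\sigma$ denotes a sequence of $n$ requests. The transfer size is $m$, and $k=hm\le\alpha$ for a positive integer $h$. All caches start empty, and evictions are free. We write $\lg$ for the binary logarithm.

**Definition 1.** An *online prefetcher* $B$ sees the requests one at a time. At any moment it may perform an I/O, which brings at most $m$ pages of its choice into its cache. A request for an absent page is a *fault*, and that page must be brought in before the next request. The number of I/Os is $\mathit{Cost}_B(\sigma)$. The prefetcher's tables do not count toward its cache size.

**Definition 2.** A *layout of multiplicity $s$* is a family of sets of at most $m$ pages, called *blocks*, with each page in at most $s$ blocks. The opponent has $h$ frames. For one I/O it may load a block into a frame, or it may serve a single request directly from slow memory. A request that lies in a resident block is free. We let $\mathit{Opt}_s(\sigma)$ be the minimum number of I/Os over all such layouts and all offline schedules.

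Thus $\mathit{Opt}_1$ is the cost of optimal clustering combined with optimal replacement. An $s$-state prefetcher in the sense of [13] has at most $s$ possible cache contents. If it pays for each reload and each fault, it is an opponent with $h=1$ and multiplicity at most $s$. This remains true if it chooses its states clairvoyantly.

A prefetcher is *$\beta$-competitive* if its expected cost on each fixed sequence is at most $\beta\,\mathit{Opt}_s(\sigma)$ plus a term independent of $\sigma$.

**Theorem 1.** *Let $s\ge1$, let $0<\varepsilon\le1$, and let $t\ge2$ be even. Given these parameters, the deterministic prefetcher $P$ uses a cache of at most $(1+\varepsilon)k$ pages, and for every $\sigma$,*

$$\mathit{Cost}_P(\sigma)=O\big(\varepsilon^{-3}\,t\,s^{2/t}\big)\cdot\big(\mathit{Opt}_s(\sigma)+\alpha k^{t-1}\big).$$

*The implied constant is absolute. The running time is polynomial in $n$ and $\alpha$, with an exponent independent of $s$, $t$, and $\varepsilon$.*

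The choices $t=2$ and $t=2\lceil\lg 2s\rceil$ give the two ends of the tradeoff.

**Corollary 1.** *Fix $\varepsilon>0$. With a cache of $(1+\varepsilon)k$ pages, $P$ is $O(1)$-competitive against $\mathit{Opt}_1$ with additive term $O(\alpha k)$. It is $O(\log 2s)$-competitive against $\mathit{Opt}_s$ with additive term $O(\log 2s)\cdot\alpha k^{O(\log 2s)}$.*

In the next two theorems the online cache holds at most $ck$ pages, where $c\ge1$, and $a=\lceil\lg 8c\rceil$.

**Theorem 2.** *For all $h,m,s$ there is an $\alpha\le2^ak$ for which every $\beta$-competitive online prefetcher, even a randomized one, has $\beta\ge\frac14\min\{m,(\lg s)/a\}$.*

**Theorem 3.** *Assume the planted satisfiability conjecture of [9], in the form stated in section 5.2. Fix $c$, $s$, and an integer $t$ with $1\le t\le(\lg s)/(4a)$. Suppose that an online prefetcher runs in time polynomial in $n$ and $\alpha$. If for $h=1$ and all $m,\alpha,\sigma$ its expected cost is at most $\beta\,\mathit{Opt}_s(\sigma)+O(\alpha^t)$, then*

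$$\beta\ge t\,s^{1/(2at)}/144.$$

Under the conjecture, then, the best polynomial-time ratio with additive term $O(\alpha^t)$ is of order $t\,s^{\Theta(1/t)}$, for fixed $c>1$ and even $t$ in this range. In particular, an exponent of order $\log s$ in Corollary 1 is necessary.

The last two theorems concern $s=1$. Both prefetchers keep tables of $O(\alpha k)$ words.

**Theorem 4.** *There is a randomized prefetcher with a cache of $O(k)$ pages and expected cost $O\big(\mathit{Opt}_1(\sigma)+\alpha k\lceil h/m\rceil\big)$. It takes constant expected time per hit and $O(m\log 2m)$ expected amortized time per fault, independent of $\alpha$ and $k$.*

**Theorem 5.** *Suppose that pages are read-only and that the online algorithm, too, can only read or write physical blocks of $m$ pages. There is a randomized algorithm with a cache of $O(k)$ pages and $O(\alpha\log 2m)$ blocks of slow memory whose expected number of I/Os, including all copying of pages, is*

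$$O(\log 2m)\cdot\big(\mathit{Opt}_1(\sigma)+\alpha k\big).$$

For the upper bounds, fix an optimal layout $\Lambda$ and an optimal schedule. Charge each of its I/Os to the next request served. We use only the following property of the schedule.

**Lemma 1.** *If $o$ I/Os are charged to an interval of requests, then these requests can be divided into at most $h+o$ classes. Each class is either a single request or lies in a block of $\Lambda$, with different blocks for different classes.*

*Proof.* Assign each request to the block that serves it, and put each directly served request in its own class. At most $h$ blocks are resident beforehand, and each I/O adds at most one class. □

## 3. The prefetching algorithm $P$

Put

$$\delta=\varepsilon/6,\qquad r_0=\big\lceil 2200\,t\,s^{2/t}/\delta^2\big\rceil .$$

Two cases need no learning. If $\alpha\le(1+\varepsilon)k$, then $P$ loads every page.

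If $m<2r_0$, then $P$ fetches on demand into a cache of $K=\lfloor(1+\varepsilon)k\rfloor$ pages and empties the cache whenever it would overflow. The requests between two flushes, together with the next request, include $K+1$ distinct pages. By Lemma 1 they are charged more than $\varepsilon h$ I/Os. Each request lies in at most two such intervals, so the cost is at most $(4m/\varepsilon)\mathit{Opt}_s(\sigma)+2k$. This is within the bound of Theorem 1.

In the remaining case define

$$\mu=\lfloor m/r_0\rfloor-1\ge1,\qquad r=\frac{m}{\mu+1},\qquad w=\lfloor(1+\varepsilon)hr\rfloor .$$

Then $r_0\le r\le2r_0$ and $hr\le w\le2hr$.

Write $\mathbf 1_B\in\mathbb R^\alpha$ for the indicator vector of a set $B$ of pages, and $\mathbf 1_q$ for that of a single page. For vectors $z_1,\dots,z_j$ let

$$E_l(z_1,\dots,z_j)=\sum_{i_1<\dots<i_l\le j}z_{i_1}\otimes\cdots\otimes z_{i_l},\qquad E_0=1 .$$

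For scalars, this is the $l$th elementary symmetric polynomial. Tensors carry the entrywise inner product and its Euclidean norm.

Algorithm $P$ maintains a tensor $M$ of order $t$, initially zero. It works in *phases*. A phase starts with an empty cache and performs the following for $j=1,\dots,w$.

1. Give each page $q$ the score $g_j(q)=\langle M,\ E_{t-1}(z_1,\dots,z_{j-1})\otimes\mathbf 1_q\rangle$.
2. Fetch the set $B_j$ of the $\mu$ highest-scoring pages not in the cache, breaking ties by page number.
3. Serve requests until a fault occurs, say on page $q_j$. Fetch and serve $q_j$, and put $z_j=\mathbf 1_{q_j}-\mathbf 1_{B_j}/\mu$.

At the end of the phase, $P$ adds $W=E_t(z_1,\dots,z_w)$ to $M$ and empties the cache. A phase uses at most $2w$ I/Os and $w(\mu+1)\le(1+\varepsilon)k$ cache slots.

*Example 1.* For illustration take $t=w=2$ and $\mu=1$. Suppose that the first phase has $B_1=\{0\}$, $q_1=2$, $B_2=\{1\}$, and $q_2=3$. Then $M=(\mathbf 1_2-\mathbf 1_0)\otimes(\mathbf 1_3-\mathbf 1_1)$. If the next phase again faults first on page 2, then page 3 scores $2$ and page 1 scores $-2$. So page 3 is prefetched.

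The tensor $M$ need not be stored. For an earlier phase with vectors $z'_1,\dots,z'_w$, let

$$N_l(i,i')=\langle E_l(z_1,\dots,z_i),\,E_l(z'_1,\dots,z'_{i'})\rangle .$$

Then $N_0=1$, and

$$N_l(i,i')=\sum_{v\le i,\ v'\le i'}N_{l-1}(v-1,v'-1)\,\langle z_v,z'_{v'}\rangle .$$

That phase contributes $\sum_{v'}N_{t-1}(j-1,v'-1)\,z'_{v'}$ to the score vector $g_j$. There are at most $n$ earlier phases, and $t\le w\le\alpha$. After the vectors are scaled by $\mu$, all quantities are integers of $O(t\log(n\alpha))$ bits. This proves the time bound in Theorem 1.

## 4. Competitiveness of $P$

Represent the optimal layout by the tensor

$$u=\sum_{b\in\Lambda}\mathbf 1_b^{\otimes t}.$$

Let $T$ be the number of completed phases, and let $M$ now denote the sum of their tensors $W$. Call a completed phase *cheap* if at most $\delta h$ of the opponent's I/Os are charged to it. The number $T'$ of other completed phases satisfies

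$$T'\le \mathit{Opt}_s(\sigma)/(\delta h).\tag{1}$$

We show that $\langle u,M\rangle$ grows at most like $\sqrt T$, whereas it grows linearly if most phases are cheap.

**4.1. The faults of $P$ have little correlation with any layout.**

**Lemma 2.** $\ \langle u,M\rangle^2\le \alpha s^2m^{t-1}\,(2ew/t)^t\,T.$

*Proof.* Consider a phase that starts with tensor $M_0$. Nothing is evicted during the phase, so $q_j$ was available when $B_j$ was chosen. Its score was therefore no larger than that of any page in $B_j$. Grouping the terms of $W$ by their last index gives

$$\langle M_0,W\rangle=\sum_{j=1}^w\Big(g_j(q_j)-\frac1\mu\sum_{p\in B_j}g_j(p)\Big)\le0 .\tag{2}$$

Hence $\|M_0+W\|^2\le\|M_0\|^2+\|W\|^2$.

The vectors $z_j$ of one phase have disjoint supports and squared norm at most 2. The terms of $W$ are thus orthogonal, and $\|W\|^2\le2^t\binom wt\le(2ew/t)^t$. It follows that $\|M\|^2\le T(2ew/t)^t$.

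Each page lies in at most $s$ blocks, so

$$\|u\|^2=\sum_{b,b'}|b\cap b'|^t\le m^{t-1}\sum_{b,b'}|b\cap b'|\le\alpha s^2m^{t-1}.$$

The Cauchy–Schwarz inequality completes the proof. □

**4.2. A cheap phase is strongly correlated with the optimal layout.** We need to know that $E_t$ is large when its arguments have a large sum, and is never very negative. The following lemma is proved in Appendix A. Upper bounds in the spirit of part (b) appear in [10].

**Lemma 3.** *Let $t\ge2$ be even, let $y\in[-1,1]^w$, and put $S=\sum_jy_j$ and $L=\sum_j|y_j|$.*

(a) *If $S^2\ge8tL$, then $E_t(y)\ge(|S|/2t)^t$.*

(b) *If $S^2<8tL$, then $|E_t(y)|\le(67L/t)^{t/2}$.*

Put $X=(w/r)(\delta r/2t)^t$.

**Lemma 4.** *Every completed phase has $\langle u,W\rangle\ge-X/4$. Every cheap phase has $\langle u,W\rangle\ge3X/4$.*

*Proof.* For a block $b$, let $y^b_j=\langle\mathbf 1_b,z_j\rangle\in[-1,1]$, and define $S_b$ and $L_b$ from $y^b$ as in Lemma 3. Then

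$$\langle u,W\rangle=\sum_{b\in\Lambda}E_t(y^b).$$

The sets $B_j$ are disjoint, so the negative entries of $y^b$ have total magnitude at most $m/\mu\le2r$. Also, each $z_j$ has $\ell_1$ norm 2. Therefore

$$L_b\le S_b+4r,\qquad \sum_bL_b\le2sw.\tag{3}$$

We first bound the negative terms. If $L_b\ge8r$, then $S_b\ge L_b/2$, and so $S_b^2\ge2rL_b\ge8tL_b$. By Lemma 3(a), a negative term must therefore have $L_b<8r$. It also falls under Lemma 3(b), so its magnitude is at most

$$(67L_b/t)^{t/2}\le\frac{L_b}{8r}\,(536r/t)^{t/2}.$$

Since $r\ge r_0$, we have $s(536r/t)^{t/2}\le(\delta r/2t)^t$. By (3), the negative terms have total magnitude at most $X/4$. This proves the first assertion.

Now suppose that the phase is cheap. Let $n_b$ be the number of its faults that lie in $b$, and call $b$ *heavy* if $n_b>(1+\delta)r$. Lemma 1 divides the $w$ faults into at most $(1+\delta)h$ classes. A class with more than $(1+\delta)r$ faults belongs to a heavy block. Hence

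$$\sum_{b\text{ heavy}}(n_b-r)\ \ge\ w-(1+\delta)^2hr\ \ge\ 3\delta hr-1\ \ge\ \delta w.\tag{4}$$

At most $m-n_b$ pages of $b$ belong to the sets $B_j$. For heavy $b$ this gives

$$S_b\ge n_b-\frac{m-n_b}{\mu}=\frac{\mu+1}{\mu}(n_b-r)\ge n_b-r>\delta r .$$

By (3) we get $L_b\le5S_b/\delta$, and so $S_b^2\ge\delta^2rL_b/5\ge8tL_b$. Lemma 3(a) now yields

$$E_t(y^b)\ge\Big(\frac{S_b}{2t}\Big)^t\ge\frac{n_b-r}{\delta r}\Big(\frac{\delta r}{2t}\Big)^t.$$

By (4), the heavy blocks contribute at least $X$ in total. The negative terms remove at most $X/4$. □

*Proof of Theorem 1.* Lemma 4 gives $\langle u,M\rangle\ge(T/2-T')X$. Together with Lemma 2, this gives $T\le2T'+Q\sqrt T$, where

$$Q^2=\frac{4\alpha s^2m^{t-1}(2ew/t)^t}{X^2}\le4\alpha s^2m^{t-1}h^{t-2}\Big(\frac{16et}{\delta^2r}\Big)^t\le\frac{\alpha k^{t-1}}h .$$

The first inequality uses $hr\le w\le2hr$, and the second uses $\delta^2r\ge2200\,t\,s^{2/t}$. Since $Q\sqrt T\le(T+Q^2)/2$, we obtain $T\le4T'+Q^2$. By (1),

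$$\mathit{Cost}_P(\sigma)\le2w(T+1)\le\frac{16r}{\delta}\,\mathit{Opt}_s(\sigma)+4r\big(\alpha k^{t-1}+h\big).$$

Finally, $r=O(\varepsilon^{-2}ts^{2/t})$. □

## 5. Lower bounds

Both proofs use the following observation. Suppose that a request, given the past, is uniform on at least $2ck$ pages. Then it is a fault with conditional probability at least $1/2$, whatever the prefetcher has loaded.

**5.1. The logarithmic ratio is necessary.**

*Proof of Theorem 2.* Let $\ell=\min\{m,\,1+\lfloor(\lg s)/a\rfloor\}$. The pages are the tuples $(i,j,y,z)$ of positive integers with $i\le h$, $j\le\ell$, $y\le2^a$, and $z\le\lfloor m/\ell\rfloor$. For each $i$ and each word $(y_1,\dots,y_\ell)$, form the block of all pages $(i,j,y_j,z)$. This layout has multiplicity $2^{a(\ell-1)}\le s$.

A *round* consists of $\lceil h\ell/2\rceil$ requests. Each request chooses uniformly a pair $(i,j)$ not yet used in the round, and then chooses $y$ and $z$ uniformly. The requests of a round lie in $h$ blocks, one for each $i$. So the opponent pays at most $h$ per round.

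Given the past, each request is uniform on at least $(h\ell/2)\,2^a\,m/(2\ell)\ge2ck$ pages. The prefetcher therefore pays at least $h\ell/4$ per round in expectation. Letting the number of rounds grow gives $\beta\ge\ell/4$. □

**5.2. The tradeoff is necessary in polynomial time.** A *clause* is an ordered tuple of $L$ literals on distinct variables, chosen from $N$ Boolean variables. Let $\mathcal Q$ be a distribution on $\{0,1\}^L$, and fix a hidden assignment. A *planted* clause has uniformly chosen variables, and its signs are chosen so that its vector of truth values has law $\mathcal Q$. With *noise* $\eta$, each clause is independently replaced by a uniform clause with probability $\eta$.

We assume the following consequence of a conjecture of Feldman, Perkins, and Vempala [9, Conjecture 1.5].

**Hypothesis.** *Fix $L$, $d$, $\eta\in(0,1)$, and a distribution $\mathcal Q$ under which every $d$ coordinates are uniform. No randomized polynomial-time algorithm, given $O(N^{d/2})$ independent clauses, can decide with success probability $2/3$ whether they are uniform or are planted with noise $\eta$ for some assignment.*

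The use of a linear code for $\mathcal Q$ follows Sharan, Kakade, Liang, and Valiant [20], who proved a lower bound for predicting hidden Markov models in this way.

*Proof of Theorem 3.* Put $d=2at$, $\rho=\lfloor ts^{1/d}/4\rfloor$, and $L=2a\rho$. The assumption on $t$ gives $\rho\ge t$, and hence $L\ge d$. Moreover,

$$\sum_{i<d}\binom Li\le(eL/d)^d\le(e/4)^ds\le s/2 .$$

We can therefore choose $L$ vectors in $\mathbb F_2^{\lfloor\lg s\rfloor}$ one at a time so that none is a sum of fewer than $d$ earlier ones. Any $d$ of them are linearly independent. Use them as the columns of a generator matrix. The resulting code $C\subseteq\{0,1\}^L$ has at most $s$ words, and every $d$ coordinates of a uniform codeword are uniform. Let $\mathcal Q$ be uniform on $C$, and let $\eta=1/(2\rho)$.

Cut clauses and codewords into $2\rho$ *chunks* of length $a$. A page is a chunk position together with an $a$-tuple of literals. Thus $\alpha=2\rho(2N)^a$. Take $m=k=2\rho N^a$. For each input clause, request $\rho$ of its chunks, chosen at random without replacement.

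Let the prefetcher's additive term be at most $A\alpha^t$. We may assume $\beta>0$. Run the prefetcher on $R=\lceil(2A/\beta+1)\alpha^t\rceil=O(N^{d/2})$ clauses, and answer "planted" if its cost is less than $\rho R/3$.

Suppose that the clauses are uniform. For large $N$, each request is conditionally uniform on at least $\rho\,(2(N-L))^a\ge2^ak/4\ge2ck$ pages. By Azuma's inequality, the cost is at least $\rho R/3$ with probability $1-o(1)$.

Suppose that the clauses are planted. For each codeword, form the block of all pages whose literals evaluate to the corresponding chunk of that codeword. There are at most $s$ blocks, and each has $2\rho N^a=m$ pages. The opponent pays at most 1 for a planted clause and at most $\rho$ for a noise clause. So $\mathbb E\,\mathit{Opt}_s\le3R/2$, and the prefetcher's expected cost is at most $2\beta R$. If $\beta\le\rho/18$, Markov's inequality shows that we answer "planted" with probability at least $2/3$.

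This would contradict the hypothesis. Hence $\beta>\rho/18\ge ts^{1/d}/144$. □

## 6. Fast prediction and physical blocks

For $s=1$, the tensor $M$ can be replaced by short lists from which pages are easy to sample. We first describe a deterministic prefetcher $P_1$, and then derive Theorems 4 and 5 from it. In this section $w=4h$ and $Z=4k$.

**6.1. The algorithm $P_1$.** A *tally* keeps a nonnegative integer count $f(q)$ for each page $q$, initially zero. A page with positive count owns $2f(q)-1$ *tickets*. To *feed* a set $G$ to the tally, increment the counts of the pages in $G$. Then, while there are more than $2Z$ tickets, decrement every positive count. Let $x(q)$ be the number of tickets of $q$ divided by $2Z$, so that $\sum_qx(q)\le1$.

The decrement rule is borrowed from Misra and Gries [16], and the analysis is that of online gradient descent [25].

**Lemma 5.** *Suppose that $G_1,G_2,\dots$ are fed to a tally, and let $x_i$ be its weights just before $G_i$. For every set $U$ of at most $m$ pages,*

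$$\sum_i|G_i\cap U|\le\frac Z2+m\sum_i\sum_{q\in G_i}\Big(x_i(q)+\frac1Z\Big).$$

*Proof.* Let $\lambda=Z/m$ and $\Phi=\|f-\lambda\mathbf 1_U\|^2$. Initially $\Phi\le\lambda Z$. Incrementing $f(q)$ while feeding $G_i$ changes $\Phi$ by

$$2f(q)+1-2\lambda\mathbf 1_U(q)\le2Zx_i(q)+2-2\lambda\mathbf 1_U(q).$$

A round of decrements changes $\Phi$ by at most $2\lambda m=2Z$ minus the number of tickets, which is negative. Sum these changes, use $\Phi\ge0$, and divide by $2\lambda$. □

Store the tickets in an array without gaps, filling a vacated cell with the last ticket. Keep a hashed list of the pages with positive count, each with a linked list of its cells. Since decrements can be charged to earlier increments, feeding takes constant expected amortized time per page. It also changes an amortized constant number of cells per page. A *draw* inspects a uniform position in $\{1,\dots,2Z\}$. It returns $q$ with probability $x(q)$, and returns nothing if the cell is vacant.

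Each page $p$ has its own tally, with weights $x^p$. A phase starts with an empty cache and ends after $w$ faults $q_1,\dots,q_w$. Nothing is evicted within a phase, so these pages are distinct. After the $j$th fault, page $q$ has score

$$g_j(q)=\sum_{i\le j}x^{q_i}(q).$$

The scores sum to at most $w$. To *train* on a completed phase, feed $\{q_{i+1},\dots,q_w\}$ to the tally of $q_i$, for each $i$. Define the *exposure* of a phase to be $D=\sum_jg_{j-1}(q_j)$.

**Lemma 6.** *Suppose that we train on some of the completed phases, under any rule for prefetching. If $o$ denotes the number of the opponent's I/Os charged to a phase, then*

$$\sum_{\text{trained phases}}(4h-8o-mD)\le2\alpha k .$$

*Proof.* Count the pairs $i<j$ for which $q_i$ and $q_j$ share a block. By Lemma 1 and convexity, a completed phase has at least

$$\frac{w^2}{2(h+o)}-\frac w2\ge6h-8o$$

such pairs. Now apply Lemma 5 to each page's tally, with $U$ the block of that page, or $U=\emptyset$ if it has none. Since $m\binom w2/Z\le2h$, the trained phases contain at most $\alpha Z/2+\sum(mD+2h)$ such pairs. Comparing the two bounds proves the lemma. □

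Algorithm $P_1$ trains on every phase and fetches each page whose score reaches $1/(2m)$. There are at most $2mw=8k$ such pages per phase. So $P_1$ needs at most $12k$ cache slots and $12h$ I/Os per phase. Every fault has score below $1/(2m)$, and hence $mD\le2h$. By Lemma 6, the number $T$ of completed phases satisfies

$$hT\le4\,\mathit{Opt}_1(\sigma)+\alpha k.\tag{5}$$

In particular, $P_1$ is 48-competitive.

**6.2. Replacing scores by samples.**

*Proof of Theorem 4.* Let $\ell=\lceil\lg2m\rceil$ and $J=32m\ell$. At each fault, make $J$ independent draws from the tally of the faulting page. Fetch a page once it has been drawn $\ell$ times in the phase. After a completed phase, train with probability $\pi=\min\{1,m/h\}$, using a fresh coin. The scores are never computed.

A phase prefetches at most $wJ/\ell=128k$ pages and uses at most $132h$ I/Os. Drawing takes $O(J)$ expected time per fault. Training takes $O(\pi w)=O(m)$ expected amortized time per fault.

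We claim that $\mathbb E[mD]\le2h$ for each phase, conditional on the history at its start. Put $y=1/(4m)$. Then

$$D\le wy+\sum_j\big(g_{j-1}(q_j)-y\big)^+ .\tag{6}$$

Fix a page $q$ whose score first reaches $y/2$ at fault $\tau$, and condition on the history just before the draws at that fault. For $j\ge\tau$, let $A_j=\sum_{i=\tau}^jx^{q_i}(q)$. Let $V_j$ be the number of times $q$ is drawn at faults $\tau,\dots,j$.

Since $(1-x/2)^J\le e^{-Jx/2}$, the process $2^{-V_j}e^{JA_j/2}$ is a nonnegative supermartingale started at 1. By the maximal inequality, the probability that some $j$ has $V_j<\ell$ and $A_j\ge v$ is at most $2^\ell e^{-Jv/2}$.

If $q=q_{j+1}$ for some $j\ge\tau$, then $V_j<\ell$ and $g_j(q)\le A_j+y/2$. The expected contribution of $q$ to the sum in (6) is therefore at most

$$\int_{y/2}^\infty2^\ell e^{-Jv/2}\,dv=\frac2J\,(2e^{-2})^\ell\le\frac1{32m^2}.$$

At most $8mw$ pages reach score $y/2$, and no other page contributes. Hence $\mathbb ED\le wy+w/(4m)=2h/m$, as claimed.

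Now take expectations in Lemma 6. Each training coin is independent of the phase that it follows, and at most $T+1$ phases are started. Thus

$$\pi\big(4h\,\mathbb ET-8\,\mathit{Opt}_1(\sigma)-2h(\mathbb ET+1)\big)\le2\alpha k .$$

So $h\,\mathbb ET\le4\,\mathit{Opt}_1(\sigma)+\alpha k/\pi+h$. The cost is at most $132h(T+1)$. □

**6.3. Storing the samples in blocks.**

*Proof of Theorem 5.* Each page stays in a fixed home block. In addition, each page $p$ has a *record* of $J'=4m\lceil\ln2m\rceil$ slots, which occupies $J'/m$ physical blocks. Each slot is permanently assigned an independent uniform position in $\{1,\dots,2Z\}$. The slot holds a copy of the page that owns the ticket at that position in $p$'s tally. It is ignored while that position is vacant.

Simulate $P_1$ on the names of the requested pages. The simulation, including its ticket arrays, is deterministic and so is independent of the assigned positions. At the $j$th simulated fault, do the following.

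1. Read $q_j$ from its home block.
2. Read the record of $q_j$ block by block, keeping the pages $q$ with $g_j(q)\ge1/(4m)$.
3. Read from their home blocks any pages that $P_1$ now holds and that are still missing.

Empty the cache at the end of each phase. The real cache always contains the simulated one. It holds at most $w+4mw$ pages, plus $O(m)$ pages of buffer space.

Steps 1 and 2 cost $O(h\log2m)$ I/Os per phase. For step 3, consider a page $q$ whose score first reaches $1/(4m)$ at fault $j_0$ and first reaches $1/(2m)$ at fault $j_1$. Then $\sum_{i=j_0}^{j_1}x^{q_i}(q)\ge1/(4m)$. The records read at these faults are distinct, so they all miss $q$ with probability at most $e^{-J'/(4m)}\le1/(2m)$. There are at most $2mw$ such pages. Step 3 therefore costs at most $w$ expected I/Os per phase.

Training changes $O(w^2)$ ticket cells per phase, amortized. Each cell is assigned to at most $J'/(2Z)$ slots in expectation. A slot can be updated with two reads and one write. Maintaining the records thus costs $O(w^2J'/Z)=O(h\log2m)$ expected amortized I/Os per phase. The theorem follows from (5). □

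## 7. Conclusions

Prefetching has a meaningful competitive theory once the clairvoyant opponent must commit to a static layout. With a slightly larger cache, an efficient prefetcher matches the best clustering up to a constant factor and an additive term. Giving the opponent $s$ copies of each page raises the best ratio to $\Theta(\log s)$ when blocks are large enough. Under the planted satisfiability conjecture, reaching that ratio in polynomial time requires an additive term whose exponent grows like $\log s$.

We have not optimized the constants, and the learning costs are large in practical terms. It would be useful to know how far the additive term $O(\alpha k)$ and the table size can be reduced when $s=1$. The constant in the exponent of $s$ differs between Theorems 1 and 3. It is also open whether Theorem 5 holds with a constant ratio, or with much less replication.

## Appendix A. Proof of Lemma 3

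(a) If $S=0$, then $L=0$ and the claim is trivial. Since $t$ is even, we may replace $y$ by $-y$ and assume $S>0$. From $S^2\ge8tL\ge8tS$ we get $S\ge8t$.

Write $E_i=E_i(y)$ and $p_l=\sum_jy_j^l$, so that $p_1=S$ and $|p_l|\le L$. We show by induction that $E_i\ge(S/2t)E_{i-1}>0$ for $1\le i\le t$. The induction hypothesis gives $0<E_{i-l}\le(2t/S)^{l-1}E_{i-1}$ for $1\le l\le i$. By Newton's identities,

$$iE_i=\sum_{l=1}^i(-1)^{l-1}p_lE_{i-l}\ \ge\ E_{i-1}\Big(S-L\sum_{l\ge2}(2t/S)^{l-1}\Big)\ \ge\ E_{i-1}\Big(S-\frac{4tL}S\Big)\ \ge\ \frac S2\,E_{i-1}.$$

This completes the induction, and hence $E_t\ge(S/2t)^t$.

(b) Here $L>0$. For complex $\zeta$,

$$|1+\zeta y_j|^2=1+2y_j\operatorname{Re}\zeta+y_j^2|\zeta|^2\le\exp\big(2y_j\operatorname{Re}\zeta+y_j^2|\zeta|^2\big).$$

On the circle $|\zeta|=\frac13\sqrt{t/L}$ we therefore have

$$\Big|\prod_j(1+\zeta y_j)\Big|\le\exp\big(|\zeta||S|+|\zeta|^2L/2\big)\le\exp\big(t\sqrt8/3+t/18\big)\le e^t.$$

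The coefficient of $\zeta^t$ in this product is $E_t(y)$. Cauchy's estimate gives $|E_t(y)|\le(9e^2L/t)^{t/2}\le(67L/t)^{t/2}$. □
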